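# On the Model Capacity Needed to Learn Continually Without a Stability Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that can represent all of its tasks jointly may still be too small to learn them one after another. We determine how much larger it must be, allowing any architecture, unlimited replay and unlimited computation. Suppose that the model has $P$ bits, that one update can write $r$ bits, and that the labels follow a hidden rule of $p\le P$ bits. For families of rules in which beating chance costs as many bits as naming the rule, the least possible peak cross-entropy on past data is $(2p-P-r)_+$, up to $o(p)$. With small updates, avoiding forgetting therefore takes twice the capacity of joint training. We also find the exact value for several interleaved rules, and the best order in which to present them. Finally, we prove that the law governs two-layer ReLU teachers with binary weights, Gaussian inputs and sufficiently precise labels. Although these data are i.i.d., a student with $\rho\in[1,2)$ times the teacher's width must at some moment mislabel nearly a fraction $2-\rho$ of its past examples. A student with twice the width need never mislabel one.

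## 1 Introduction

A person can memorize a few cases, notice the rule behind them, and then stop relying on the memorized cases. A neural network engaged in continual learning (CL) has to make the same transition by gradually rewriting one set of weights. When it takes in a new task, its performance on earlier tasks often falls sharply before recovering. This is called the *stability gap* [2]. It persists when all past data are replayed [3], and even when all tasks share one distribution [4].

Chakraborty and Raghavan [1] propose that capacity in CL should be treated as a dynamic quantity, measured through the forgetting cost. They argue that small task changes and bounded weight updates eventually make a model unusable, whatever its architecture or optimizer, and they ask how model scale and task order affect this outcome. Their bounds assume that certain gradient norms stay away from zero, and do not involve the size of the model. This leaves a basic question open. *If a model is large enough for joint training, can some learner train it continually without forgetting? If not, how much larger must it be?*

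We answer this question in three steps. First, we prove a lower bound for every architecture and learner (Theorem 1). A model without enough spare capacity must either pass through a stability gap or never learn the rule, in which case its forgetting cost diverges. Second, we show that the bound is exact for a class of problems that we call all-or-nothing (Theorem 2). For one rule, the balance is

$$\text{model size}+\text{update size}+\text{peak forgetting}\ \ge\ 2\times\text{size of the rule},$$

with all terms in bits. Third, we show that the standard teacher–student problem for binary-weight ReLU networks obeys this law (Theorem 3). Two further case studies treat continuous training of real weights and a single threshold unit.

The factor two has a simple source. Until the data contain $p$ bits, the rule cannot be identified, so the labels must be memorized. The rule is then of no use until nearly all of its $p$ bits have been written into the weights. Just before that moment, the model is paying for both.

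## 2 Related Works

Most impossibility results in CL limit what the learner can remember about past data [5, 6], as do streaming lower bounds for linear prediction [7]. These memory obstructions disappear under full replay. Other results concern particular algorithms, such as invariant manifolds that trap gradient descent [8] and limits of projection and regularization methods [9]. Our learner stores everything and may use any algorithm. Only the model that makes the predictions is limited.

Hess et al. [3] propose that better optimization trajectories could remove the stability gap, and Kamath et al. [4] observe low-loss paths that SGD fails to follow. Such paths are the subject of mode connectivity. One extra neuron per layer connects the permuted copies of a minimal solution [11]. Solutions that survive the removal of half their units can be connected by rewriting the unused half, while specially constructed datasets have disconnected minima [10]. Those statements concern a given architecture. Our lower bound holds for all architectures of a given size, on i.i.d. data.

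Abrupt transitions from memorization to generalization are classical in statistical physics [12, 13]. In sparse regression they appear as the all-or-nothing phenomenon [14] and are accompanied by barriers in the loss landscape [15]. Nanda et al. [21] observe that a generalizing circuit forms before the memorizing one is removed. Our counting argument descends from Occam's razor [17] and the entropy–energy bounds of [16]. We apply it to the *updates* of an arbitrary model. A related idea, that a system changing between two values must hold information about both, yields storage bounds in distributed computing [18]. Our upper bound borrows background rebuilding [19] and retrieval tables [20] from data structures. To our knowledge, the trade-off between size, update size and forgetting has not been determined before.

## 3 Capacity of a Continually Trained Model

Logarithms are in base two, $h$ is the binary entropy function, and $z_+=\max\{z,0\}$.

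**Tasks.** Labels take $2^B$ values, where $B\ge1$ is an integer. There are $q$ hidden rules. Rule $i$ has an input distribution $\mu_i$ on a Euclidean space and a finite indexed family $\mathcal F_i$ of measurable labeling functions. Its size is $p_i=\log|\mathcal F_i|$. The rules $f_i\in\mathcal F_i$ are drawn independently and uniformly.

An example of rule $i$ is a pair $(x,f_i(x))$ with a fresh input $x\sim\mu_i$, which carries the index $i$. A task is a nonempty finite batch of examples. A fixed schedule specifies the number $n_i(k)$ of examples of rule $i$ in the first $k$ tasks. When $q=1$, the examples are i.i.d.

**Models and updates.** A *predictor* is a conditional distribution $g(y\mid x)$. A *model* consists of a set of weights $w$, a predictor $g_w$ for each of them, and a set of allowed updates $w\to w'$. It is fixed before the rules and data are drawn.

**Definition 1 (Size and update size).** A model has *size* $P$ and *update size* $r$, at resolution $\theta\ge0$, if there is a set $\mathcal G$ of at most $2^P$ predictors, each with at most $2^r$ designated successors, such that:

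- every $g_w$ is within $\theta$ of a member of $\mathcal G$ in the supremum norm;
- for every allowed update $w\to w'$, some $g\in\mathcal G$ and some successor $g'$ of $g$ satisfy $\|g_w-g\|_\infty\le\theta$ and $\|g_{w'}-g'\|_\infty\le\theta$.

The definition places no condition on how predictions are computed. Two cases are of particular interest.

*Quantized weights.* Suppose there are $D$ weights of $b$ bits and an update changes at most $\ell$ of them. Then $\theta=0$, $P=Db$ and $r\le \ell b+\log\binom D\ell$. For fixed $b$ and $\ell=o(D)$, this gives $r=o(P)$.

*Real weights.* Suppose $w\in[0,Q]^D$ and $w\mapsto g_w$ is $\Lambda$-Lipschitz in the supremum norms. A grid gives $P\le D\log(2+Q\Lambda/\theta)$. Any continuous training path can be cut into steps of length at most $\theta/(2\Lambda)$. For these steps we can take $g'=g$, so $r=0$.

**Learners and forgetting.** On receiving task $k+1$, a learner moves from $w_k$ to $w_{k+1}$ by any finite number of allowed updates. We call this *stage* $k$, with both endpoints included. If there are only $K$ tasks, stage $K$ consists of $w_K$. The learner knows the families, distributions and schedule. It has all the data received so far, and unlimited computation, side memory and private randomness.

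**Definition 2 (Peak forgetting cost).** The forgetting cost and its peak are

$$J_k(w)=\sum_{(x,y)\text{ in tasks }1,\dots,k}-\log g_w(y\mid x),\qquad J^*=\sup_k\ \max_{w\text{ visited in stage }k}J_k(w).$$

This is the cost used in [1], with cross-entropy loss and tasks weighted by their sizes. The peak also counts the weights visited during training. The learner is never charged for the task it is currently learning. Uniform guessing costs $B$ bits per example.

**Example 1 (Two copies suffice).** Suppose a model can fit all tasks exactly. Keep two copies and a switch. While one copy predicts, rewrite the other slowly until it fits all the data, and then flip the switch. This gives $J^*=0$ with twice the size and small updates. For continuous training, replace the switch by a mixing weight. This is the construction behind [10, 19]. The question is whether anything cheaper is possible.

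**Occupied capacity.** The accuracy of a predictor on rule $i$ is $\operatorname{acc}(g,f_i)=\mathbb E_{x\sim\mu_i}\,g(f_i(x)\mid x)$. Uniform guessing has accuracy $2^{-B}$.

**Definition 3 (Entry cost).** The entry cost of rule $i$ at accuracy $\alpha\in(0,1)$ is

$$R_i(\alpha)=-\log\ \sup_g\ \Pr_{f_i}\big[\operatorname{acc}(g,f_i)\ge\alpha\big],$$

where $g$ ranges over all predictors. A sequence of families is *all-or-nothing* if $R_i(2^{-(1-\gamma)B})=(1-o(1))p_i$ for every fixed $\gamma\in(0,1)$.

The entry cost is at most $p_i$ and does not depend on the model. Fix $\alpha$ such that $\beta=-\log(\alpha+3\theta)$ is positive, and write $R_i=R_i(\alpha)$. We say that $w$ *knows* rule $i$ if $\operatorname{acc}(g_w,f_i)\ge\alpha+\theta$. Define

$$C_k=\sum_j\min\{\beta n_j(k),R_j\},\qquad C_k^{(i)}=\beta n_i(k)+\sum_{j\ne i}\min\{\beta n_j(k),R_j\}\ \ge\ C_k .$$

The *occupied capacity* $C_k$ charges each rule for the cheaper of memorizing its examples and knowing it. In $C_k^{(i)}$, rule $i$ has to be memorized.

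**Lemma 1.** Let $\eta\in(0,1)$ and $\lambda_k=q+\log\big(q(k+1)(k+2)/\eta\big)$. With probability at least $1-\eta$, the following hold for all $i$, all $k\ge0$ and all weights $w$ that do not know rule $i$. First,

$$J_k(w)+P\ \ge\ C_k^{(i)}-\lambda_k. \tag{1}$$

Second, if an allowed update leads from $w$ to a weight that knows rule $i$, then

$$J_k(w)+P+r\ \ge\ C_k^{(i)}+R_i-\lambda_k. \tag{2}$$

*The proof is in Appendix A.*

Thus a weight that is one update away from knowing a rule already pays for all but $r$ bits of it, while still having to memorize its examples.

## 4 Analysis

We first derive the general lower bound and show when it is exact. We then apply it to three concrete learning problems.

### 4.1 Theoretical Analysis

**(I) Either a stability gap occurs or the forgetting cost diverges.** A learner could avoid the cost in (2) by acquiring the rule early, while there is little to memorize. At that time, however, the data do not identify the rule.

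**Theorem 1.** Fix a rule $i$ and an index $k_i$ with $Bn_i(k_i)\le R_i-\log(1/\eta)$. For every model and every learner, with probability at least $1-2\eta$, one of the following holds.

- *Stability gap.* In some stage $k\ge k_i$, the learner visits a weight $w$ with
$$J_k(w)\ge C_k^{(i)}+R_i-P-r-\lambda_k .$$
- *Divergence.* For every $k\ge k_i$, the accuracy of $w_k$ on rule $i$ is below $\alpha+\theta$, and
$$J_k(w_k)\ge C_k^{(i)}-P-\lambda_k .$$

For a single rule, this bounds the loss per example.

**Corollary 1.** Let $q=1$, with an infinite stream of one-example tasks. Fix $B$ and $c\ge1$. Suppose that $R=R_1\to\infty$ and $P+r\le cR$. With probability $1-o(1)$, the learner visits, in a stage $k\ge(1-o(1))R/B$, a weight with

$$\frac{J_k(w)}{Bk}\ \ge\ 1+\frac\beta B-c-o(1).$$

*Both statements are proved in Appendix A.*

**(II) The exact balance point.** Fix $q$ and let a scale parameter $p$ tend to infinity. The label length $B$ and the number of tasks $K$ may depend on $p$. We assume the following.

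1. The families are all-or-nothing, and $p_i/p\to s_i>0$.
2. Two independent inputs from $\mu_i$ coincide with probability $o(p^{-2})$.
3. Uniformly on $[0,1]$, $Bn_i(\lfloor tK\rfloor)/p$ converges to a continuous function $\nu_i(t)$. Moreover, $\nu_i(1)\ge2s_i$, and $\nu_i(t)=s_i$ has a unique solution $t_i$.

Rule $i$ becomes identifiable at time $t_i$. The limiting occupied capacity is

$$C(t)=\sum_j\min\{\nu_j(t),s_j\}.$$

**Theorem 2.** Let $\rho\ge\sum_js_j$ and $\tau\ge0$, and put

$$G=\max_i\,\big(C(t_i)+s_i-\rho-\tau\big)_+ .$$

For every $\varepsilon>0$, the following hold.

(a) Suppose $P\le(\rho+o(1))p$ and $r\le(\tau+o(1))p$, at resolution $o(2^{-B})$. Then every learner has $J^*\ge(G-\varepsilon)p$ with probability $1-o(1)$.

(b) There are a finite model with $P\le(\rho+\varepsilon)p$ and $r\le(\tau+\varepsilon)p$, and a learner for it, such that with probability $1-o(1)$ we have $J^*\le(G+\varepsilon)p$ and $J_k(w_k)=0$ for every $k$.

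*The proof is in Appendix B.*

The condition on $\rho$ says that there is room to store all the rules, which is enough for joint training to have zero loss. For one rule of $p$ bits, the optimal peak is

$$J^*=(2p-P-r)_+$$

to leading order. The learner in (b) has zero loss at the end of every task, so evaluation at task boundaries would not detect its forgetting at all.

**(III) Task order changes the required capacity.** With small updates, meaning $\tau=0$, we have $G=0$ exactly when $\rho\ge\rho^*=\max_i(C(t_i)+s_i)$.

**Corollary 2.** Let $s_1\ge\dots\ge s_q$. Over all schedules,

$$\min\rho^*=\max_i\,(s_1+\dots+s_{i-1}+2s_i),\qquad \max\rho^*=s_1+\sum_js_j .$$

The minimum is attained by presenting the rules one at a time, largest first.

*The proof is in Appendix B.*

For example, if $s_i=2^{-i}$, joint training needs $1-2^{-q}$. The best order needs $1$, and the worst needs $3/2-2^{-q}$.

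### 4.2 Case Studies

Each case study has one rule and an infinite i.i.d. stream of one-example tasks.

**Case Study 1: Two-layer ReLU networks.** *Setup.* Let $m\le d$, with $m$ even and $m\to\infty$. Inputs are $x\sim N(0,I_d)$. The teacher has a uniformly random matrix $W\in\{\pm1\}^{m\times d}$, with rows $W_j$, and computes

$$\varphi_W(x)=\frac1{\sqrt m}\sum_{j=1}^m(-1)^j\Big(\frac{W_j\cdot x}{\sqrt d}\Big)_+ .$$

Split $[-B,B]$ into $2^B$ equal cells, and let $[z]_B$ be the cell containing $z$ after clipping to this interval. The label is $[\varphi_W(x)]_B$. A *student of width $M$* has the same form, with $M$ rows of signs and output weights in $\{0,\pm m^{-1/2}\}$. Every student of width at least $m$ can represent the teacher exactly.

**Theorem 3.** For every $\varepsilon>0$ there is $B_0$ such that the following hold for each fixed $B\ge B_0$ and $\rho\in[1,2]$.

(a) Take any model that outputs one label per input, has at most $2^P$ weight settings and allows at most $2^r$ updates from each, where $P+r\le(\rho+o(1))md$. For every learner, with probability $1-o(1)$, there is a stage $k\ge(1-\varepsilon)md/B$ in which it visits a weight that mislabels at least $(2-\rho-\varepsilon)k$ of the first $k$ examples. This applies in particular to students of width $\lfloor\rho m\rfloor$ whose updates change $o(md)$ weights.

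(b) A student of width $2m$, changing at most $2m$ weights per update, can fit every task without ever mislabeling an earlier example.

*The proof is in Appendix C.*

*Analysis.* The critical width is asymptotically twice the teacher's width. By (a), no other architecture with the same number of bits has a lower threshold. The bound also covers training with hidden full-precision weights, since those count as side memory.

**Case Study 2: Sine waves and real weights.** *Setup.* Let $x$ be uniform on $[0,1]^d$, and let $f_\omega(x)=\operatorname{sign}\sin(2\pi\,\omega\cdot x)$ with $\omega\in\{1\}\times\{1,\dots,Q\}^{d-1}$. Suppose that $d\to\infty$ and $\log Q/\log d\to\infty$. The single unit

$$g_w(1\mid x)=\tfrac12\big(1+\tanh(d\sin(2\pi\,w\cdot x))\big)$$

has $d$ real weights and represents each rule with expected loss $O(1/d)$.

*Analysis.* Two distinct frequency vectors are linearly independent, so their phases modulo one are independent and uniform. The rules are therefore orthonormal. With $\bar g=g(1\mid\cdot)-g(-1\mid\cdot)$, we have $\operatorname{acc}(g,f)=(1+\langle\bar g,f\rangle)/2$. By Bessel's inequality, a predictor has accuracy at least $\alpha>1/2$ on at most $(2\alpha-1)^{-2}$ rules. Hence the family is all-or-nothing, with $p=(d-1)\log Q$.

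Now take any model with at most $\rho d$ real weights in $[0,Q]$, where $1\le\rho<2$, and with a Lipschitz constant polynomial in $d$. At resolution $1/d$ it has $P\le(\rho+o(1))p$. Apply Corollary 1 and let $\alpha$ decrease to $1/2$. With probability $1-o(1)$, every continuous training procedure reaches an average loss of at least $2-\rho-o(1)$ bits on past examples. Guessing costs one bit.

**Case Study 3: One threshold unit.** *Setup.* Let $f_v(x)=\operatorname{sign}(v\cdot x)$, with $v\in\{\pm1\}^d$ and Gaussian inputs. Here we use Theorem 1 without the all-or-nothing assumption.

*Analysis.* Fix a small $\epsilon>0$. If a predictor has accuracy at least $1-\epsilon$ on two rules, those rules disagree with probability at most $2\epsilon$. Their angle is then at most $2\pi\epsilon$, so their Hamming distance is at most $d\sin^2(\pi\epsilon)$. Thus

$$R(1-\epsilon)\ge d\,\big(1-h(\sin^2\pi\epsilon)\big)=d\,\big(1-O(\epsilon^2\log(1/\epsilon))\big),$$

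while $\beta\ge\epsilon$ at sufficiently fine resolution. For small $\epsilon$, the ratio $(1+\beta)R/d$ exceeds one by a constant. Corollary 1 now gives an absolute $c_0>0$ such that every model with $P+r\le(1+c_0)d$ must, with probability $1-o(1)$, incur a constant loss per past example at some stage.

## 5 Discussion and Limitations

Inequality (2) also constrains models far larger than $2p$. For one all-or-nothing rule, a model can acquire the rule without forgetting only while the number $n$ of examples satisfies $Bn\le P+r-p$, to leading order. The rule is identifiable only once $Bn\ge p$. Every finite model therefore has a limited period in which it can learn the rule at no cost, and this period is empty when $P+r<2p$. This is a precise sense in which the ability to learn declines as data accumulate, as proposed in [1]. The decline requires no distribution shift, and Example 1 shows that divergence is avoidable.

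The barrier is not confined to a single step. In a finite model, $\ell$ consecutive updates form one update of size at most $\ell r$. So (2), with $\ell r$ in place of $r$, applies to weights that do not know the rule and are $\ell$ updates away from knowing it. Training elsewhere and installing the result at once does avoid the gap. It corresponds to $r\ge p$.

Our results have several limits. Labels are noiseless, and size is measured in bits. The lower bound holds for every finite family, but we prove it exact only for all-or-nothing families. The learners in the upper bounds use exhaustive search, and the model in Theorem 2(b) is built for the purpose. Theorem 3 counts errors at $B$-bit precision and concerns two-layer teachers, although the model in part (a) is arbitrary. Finally, we do not claim that a shortage of capacity causes the gaps observed in heavily overparameterized networks, where optimization may be responsible.

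## 6 Conclusion

Representing a set of tasks and learning them without forgetting require different amounts of capacity. For all-or-nothing rules, a model with small updates needs free space equal to the size of each rule at the moment that rule becomes identifiable. Each missing bit costs one bit of forgetting, whatever the architecture, optimizer or replay strategy. It remains open to find the exact balance for rules that can be learned gradually, and to decide whether random deep teachers are all-or-nothing.

## Appendix A: Stability Gap or Divergence

**Proof of Lemma 1.** Fix $i$ and $k$. We start with (2). For $g\in\mathcal G$, a successor $g'$ of $g$, and a set $S$ of rules not containing $i$, let $E(g,g',S)$ be the event that

$$\operatorname{acc}(g',f_i)\ge\alpha,\qquad \operatorname{acc}(g,f_i)<\alpha+2\theta,\qquad S=\{j\ne i:\operatorname{acc}(g,f_j)\ge\alpha\}.$$

This event depends only on the rules. By their independence and Definition 3,

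$$\Pr[E(g,g',S)]\le2^{-R_i-\sum_{j\in S}R_j}.$$

Let $Z(g,S)$ be the product of $g(y\mid x)+\theta$ over the examples in the first $k$ tasks whose rule is outside $S$. Given the rules, the factors are independent. On $E(g,g',S)$, each has conditional mean at most $\alpha+3\theta=2^{-\beta}$. Hence the sum

$$X=\sum_{g,g',S}\mathbf 1_{E(g,g',S)}\,Z(g,S)$$

satisfies

$$\mathbb EX\le2^{P+r}\sum_S2^{-R_i-\sum_{j\in S}R_j-\beta\sum_{j\notin S}n_j(k)}\le2^{q-1}\,2^{P+r-R_i-C_k^{(i)}}.$$

By Markov's inequality, $X\le2^{P+r-R_i-C_k^{(i)}+\lambda_k}$ except with probability at most $\eta/(2q(k+1)(k+2))$.

Suppose that $w\to w'$ is allowed, that $w$ does not know rule $i$, and that $w'$ does. Take the pair $(g,g')$ from Definition 1. Then $E(g,g',S)$ holds for some $S$. Since $g_w\le g+\theta$ and $g_w\le1$, we have $2^{-J_k(w)}\le Z(g,S)\le X$. This proves (2) for all such updates at once.

For (1), repeat the argument with the sum taken over $g$ and $S$ only, and omit the condition on $g'$. This removes the factors $2^r$ and $2^{-R_i}$. Summing both failure probabilities over $i$ and $k\ge0$ gives at most $\eta$. ∎

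**Proof of Theorem 1.** Condition on all inputs, the other rules and the learner's randomness. These are independent of $f_i$. The weight $w_{k_i}$ is then determined by $n_i(k_i)$ labels, so it lies in a fixed set of at most $2^{Bn_i(k_i)}$ weights. Each of them knows rule $i$ with probability at most $2^{-R_i}$. Thus $w_{k_i}$ knows rule $i$ with probability at most $\eta$.

Suppose that it does not, and that the conclusion of Lemma 1 holds. If some later $w_k$ knows rule $i$, then an update in a stage at least $k_i$ leads from a weight that does not know it to one that does. Inequality (2) gives the first alternative. Otherwise (1) gives the second. ∎

**Proof of Corollary 1.** Take $\eta=1/R$ and $k_1=\lfloor(R-\log R)/B\rfloor$. Then $\lambda_k/k=o(1)$ uniformly for $k\ge k_1$. In the first alternative,

$$\frac{J_k(w)}{Bk}\ge\frac\beta B-\frac{(c-1)R}{Bk}-o(1)\ge\frac\beta B-(c-1)-o(1).$$

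In the second, $\liminf_kJ_k(w_k)/(Bk)\ge\beta/B$, which suffices because $c\ge1$. ∎

## Appendix B: The Exact Balance Point

Let $n$ be the total number of examples. Assumption 3 gives $Bn=\Theta(p)$. Since the limiting schedules are continuous, each task contains $o(p)$ label bits. In particular, $B=o(p)$, $n\to\infty$ and $K=O(p)$.

**Proof of Theorem 2(a).** Fix $\gamma\in(0,1/2)$, and set $\alpha=2^{-(1-\gamma)B}$ and $\eta=1/p$. For large $p$,

$$\beta\ge(1-2\gamma)B,\qquad R_j=s_jp+o(p),\qquad \lambda_k=O(\log p).$$

Choose $i$ attaining the maximum in $G$. Let $k_i$ be the last index with $Bn_i(k_i)\le R_i-\log p$. Since $t_i$ is unique, $k_i/K\to t_i$.

In the first alternative of Theorem 1, we use $C_k^{(i)}\ge C_{k_i}$ to obtain

$$J^*/p\ge(1-2\gamma)C(t_i)+s_i-\rho-\tau-o(1).$$

In the second, we take $k=K$ and use $\nu_j(1)\ge2s_j$ to obtain

$$J^*/p\ge(1-2\gamma)\Big(s_i+\sum_js_j\Big)-\rho-o(1).$$

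Since $\sum_js_j\ge C(t_i)$ and $J^*\ge0$, a small enough $\gamma$ proves the claim. ∎

**Proof of Theorem 2(b).** Fix a small $\xi\in(0,\min_is_i)$. Call rule $i$ *ripe* once it has at least $(s_i+\xi)p/B$ examples. The learner stores labels in tables until a rule is ripe, and then replaces those tables by the rule.

*Step 1: identifying a ripe rule.* Choose $\gamma\in(0,1)$ with $(1-\gamma)(s_i+\xi)>s_i$ for all $i$. Call two members of $\mathcal F_i$ *neighbors* if they agree with probability at least $2^{-(1-\gamma)B}$. This relation is symmetric. Each member is itself a predictor, so Definition 3 shows that it has $2^{o(p)}$ neighbors.

When rule $i$ becomes ripe, the probability that some non-neighbor of $f_i$ fits all its examples is at most

$$2^{p_i-(1-\gamma)(s_i+\xi)p}=o(1).$$

We may therefore assume that every member consistent with those examples has $f_i$ as a neighbor.

*Step 2: tables.* By Assumption 2, a sufficiently fine rounding maps the inputs into a finite set and is injective on the sample with probability $1-o(1)$. Choose a constant $H$ with $2Bn/H\le\xi p$. For each rule, assign the rounded inputs independently and uniformly to $H$ buckets. With probability $1-o(1)$, every bucket receives at most $2n/H$ examples.

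Also draw independent uniform labelings $z_1,z_2,\dots$ of the rounded inputs. If a bucket holds $\ell$ examples, one of the first $n2^{B\ell}$ labelings fits them all, except with probability at most $e^{-n}$. At most $n$ nonempty bucket contents occur during the stream, so with probability $1-o(1)$ this holds for all of them. The *table* of a bucket is the index of such a labeling, written with $B\ell+\lceil\log n\rceil\le\xi p+o(p)$ bits.

By averaging, we can fix the bucket assignment and the labelings so that these properties hold with probability $1-o(1)$ over the rules and data. They become part of the architecture.

*Step 3: the model.* A weight consists of a table for each bucket and an *anchor*, an *offset* and a *flag* for each rule. Tables, anchors and offsets are bit strings, possibly empty, of total length at most $(\rho+2q\xi)p$.

If the flag of rule $i$ is set, its anchor names a member of $\mathcal F_i$, its offset names a neighbor of that member, and the model predicts with this neighbor. Otherwise the model uses the table of the input's bucket. When the required strings are empty or invalid, it guesses uniformly.

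An update may erase strings, change flags, and then append at most $(\tau+2\xi)p$ bits in total. Because the number of strings is bounded,

$$P\le(\rho+2q\xi)p+O(\log p),\qquad r\le(\tau+2\xi)p+O(\log p).$$

*Step 4: the learner.* Examples are processed one at a time. Between examples, unripe rules have all their tables, ripe rules have their flags set and no tables, and all processed examples are fitted exactly. A rule $j$ with $n_j$ examples then occupies at most

$$\min\{Bn_j,(s_j+\xi)p\}+o(p)$$

bits. The total is within the allowed length.

A new example is absorbed by replacing one table or one offset in a single update. A suitable offset exists because the true rule is a neighbor of the anchor. Such an update causes no error on earlier examples.

When an example makes rule $i$ ripe, the learner chooses a consistent member of $\mathcal F_i$ as its anchor and proceeds as follows.

1. It erases tables one at a time until there is room for $\lceil(p_i-\tau p)_+\rceil$ more bits. This is possible because all anchors and offsets together fit in the allowed length.
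2. It writes that many bits of the anchor, using small updates.
3. In one update, it erases the remaining tables of rule $i$, completes the anchor, writes the offset that names the anchor itself, and sets the flag.
4. It rebuilds the erased tables of the other rules, one at a time.

*Step 5: the cost.* Only examples whose tables were erased in item 1 ever incur a loss. Each costs $B$ bits, so their total cost is at most the total length erased.

Put $t_i'=\sup\{t:\nu_i(t)\le s_i+\xi\}$. Before item 1, the occupied length is at most $(C(t_i')+q\xi)p+o(p)$. Erasing overshoots by at most one table. Hence the cost is at most

$$\big(C(t_i')+(s_i-\tau)_+-\rho\big)_+\,p+\xi p+o(p).$$

Since $C\le\rho$, the inner positive part can be removed without changing this expression. Finally, $t_i'\to t_i$ as $\xi\to0$, and $C$ is continuous. A small enough $\xi$ gives all the claimed bounds. ∎

**Proof of Corollary 2.** Fix a schedule and an index $i$. Among rules $1,\dots,i$, let $j$ have the largest $t_j$. Then $C(t_j)\ge s_1+\dots+s_i$ and $s_j\ge s_i$. This proves the lower bound on $\rho^*$. Presenting the rules one at a time in decreasing size gives $C(t_i)=s_1+\dots+s_i$, which attains it.

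For every schedule, $C(t_i)+s_i\le\sum_js_j+s_1$. Equality holds for $i=1$ when rule 1 is presented last. ∎

## Appendix C: Two-Layer ReLU Networks

We first give a criterion under which rounded real outputs have almost the full entry cost.

**Lemma 2.** Consider indexed families of $2^p$ real functions, with $p\to\infty$, each function having mean zero and $L^2$ norm at most a constant $A$. Assume:

(i) For every $\varepsilon>0$ there is $\delta>0$ such that, for large $p$, every $L^2$ ball of radius $2\delta$ contains at most $2^{\varepsilon p}$ members.

(ii) For every fixed $N$, any sequence of $N$-tuples of members whose covariance matrices converge tends in law to the centered Gaussian with the limiting covariance. The same holds along subsequences of $p$.

Then for every $\varepsilon>0$ and every sufficiently large fixed $B$, the rules $[\varphi]_B$ satisfy $R(B^22^{-B})\ge(1-2\varepsilon)p$ for all large $p$.

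**Proof.** Take $\delta$ from (i) and put $N=2^B$. Let $B$ be large enough that

$$B^2<N,\qquad 1+B+2B/\delta<B^2,\qquad 2Ne^{-B^2/(2A^2)}\le1 .$$

Suppose the conclusion fails. Along a subsequence, there is then a predictor $g$ with accuracy at least $B^2/N$ on a set $L$ of more than $2^{2\varepsilon p}$ members.

The members within distance $\delta$ of a given subspace of dimension below $N$ are covered by $(1+2A/\delta)^N$ balls of radius $2\delta$. For large $p$, condition (i) shows that they are fewer than $|L|$. We can therefore choose $\varphi_1,\dots,\varphi_N\in L$, each at distance more than $\delta$ from the span of its predecessors.

Along a further subsequence, (ii) gives a Gaussian limit $(Z_1,\dots,Z_N)$. Each $Z_l$ has variance at most $A^2$, and conditional variance at least $\delta^2$ given its predecessors. A cell of $[-B,B]$ has length $2B/N$, so the conditional probability that $Z_l$ lies in a given cell is at most $B/(\delta N)$. If $M_y$ counts the coordinates in cell $y$, then

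$$\mathbb E\,2^{M_y}\le\Big(1+\frac B{\delta N}\Big)^N\le e^{B/\delta}.$$

Jensen's inequality gives

$$\mathbb E\max_yM_y\le\log\sum_y\mathbb E\,2^{M_y}\le B+2B/\delta .$$

The expected number of coordinates outside $[-B,B]$ is at most one. So the most frequent label among $[Z_1]_B,\dots,[Z_N]_B$ has expected multiplicity strictly below $B^2$.

This multiplicity is a bounded function that is continuous almost everywhere, and $Z$ has a density. The same strict bound therefore holds for $\varphi_1,\dots,\varphi_N$ far enough along the subsequence. But

$$B^2\le\sum_{l=1}^N\operatorname{acc}(g,[\varphi_l]_B)=\mathbb E_x\sum_yg(y\mid x)\,\#\{l:[\varphi_l(x)]_B=y\},$$

and the right side is at most that expected multiplicity. This is a contradiction. ∎

We now turn to the ReLU teachers. Write $u_j=W_j/\sqrt d$, which is a unit vector. Call $W$ *regular* if

$$\|W\|_{\rm op}\le A\sqrt d\qquad\text{and}\qquad|u_i\cdot u_j|\le d^{-1/3}\quad\text{for all }i\ne j .$$

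For a suitable absolute constant $A$, a random sign matrix is regular with probability $1-o(1)$. The first condition follows from the operator norm bound in [23, Theorem 4.4.5]. The second follows from Hoeffding's inequality and a union bound. The regular matrices thus form a family with $p=md-o(1)$.

**Lemma 3.** The functions $\varphi_W$ with $W$ regular satisfy the hypotheses of Lemma 2.

**Proof.** They have mean zero because $m$ is even and all rows have the same norm. Their gradients have norm at most $A$, so the Gaussian Poincaré inequality gives $\|\varphi_W\|_2\le A$.

*Condition (i).* Let $H_8$ be the normalized Hermite polynomial of degree eight, and let $Z\sim N(0,1)$. Integrating by parts twice gives

$$c_8=\mathbb E[Z_+H_8(Z)]=-\frac{15}{\sqrt{2\pi\cdot8!}}\ne0 .$$

For unit vectors, $\mathbb E[H_8(u\cdot x)H_8(v\cdot x)]=(u\cdot v)^8$. Projecting onto Hermite degree eight therefore gives

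$$\|\varphi_W-\varphi_{W'}\|_2\ge|c_8|\,\|T_W-T_{W'}\|,\qquad T_W=\frac1{\sqrt m}\sum_j(-1)^ju_j^{\otimes8}.$$

Put $\zeta=A^2d^{-1/3}$. Regularity implies $\sum_{j\ne i}|u_i\cdot u_j|^3\le\zeta$ for every $i$. Hence $\|T_W\|^2\ge1-\zeta$, and the Gram matrix of the tensors $u_i^{\otimes3}$ has operator norm at most $1+\zeta$. The latter gives $\sum_i(u_i\cdot v)^6\le1+\zeta$ for every unit vector $v$. Consequently,

$$\langle T_W,T_{W'}\rangle\le\frac1m\sum_{j,i}(u_i\cdot u_j')^8\le\frac{1+\zeta}m\sum_j\max_i|u_i\cdot u_j'| .$$

Suppose $\varphi_W$ and $\varphi_{W'}$ lie in one ball of radius $2\delta$. Then $\langle T_W,T_{W'}\rangle\ge1-\zeta-8\delta^2/c_8^2$. For large $d$, the average over $j$ of $\max_i|u_i\cdot u_j'|$ is thus at least $1-10\delta^2/c_8^2$.

It follows that $W'$ differs in at most $5\delta^2md/c_8^2$ entries from a matrix whose rows are signed rows of $W$. For small $\delta$, the number of such $W'$ is at most

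$$(2m)^m\,2^{h(5\delta^2/c_8^2)\,md}.$$

Since $m\log(2m)=o(md)$, this proves (i).

*Condition (ii).* We use the following consequence of the second-order Poincaré inequality [22, Theorem 2.2]. Let $F$ be a $C^2$ function of a standard Gaussian vector, with bounded first and second derivatives and variance $v>0$. Then its total variation distance from the normal law with the same mean and variance is at most

$$\frac{2\sqrt5}{v}\,\sup|\nabla F|\ \sup\|\nabla^2F\|_{\rm op}.$$

Define $\varphi_W^\kappa$ by replacing ReLU with $\sigma_\kappa(z)=\kappa\ln(1+e^{z/\kappa})$. This function also has mean zero. The Poincaré inequality gives

$$\|\varphi_W-\varphi_W^\kappa\|_2^2\le A^2\,\mathbb E\big(\mathbf 1_{Z>0}-\sigma_\kappa'(Z)\big)^2,$$

which tends to zero with $\kappa$, uniformly in $W$, $m$ and $d$. Moreover,

$$|\nabla\varphi_W^\kappa|\le A,\qquad\|\nabla^2\varphi_W^\kappa\|_{\rm op}\le\frac{A^2}{\kappa\sqrt m}.$$

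Fix $\kappa$ and a linear combination of $N$ smoothed teachers with fixed coefficients. By the quoted inequality, its characteristic function differs pointwise by $o(1)$ from that of the centered normal law with the same variance. Along subsequences where the variance tends to zero, this is immediate. Letting $\kappa\to0$ and applying the Cramér–Wold theorem proves (ii). ∎

**Proof of Theorem 3.** For (a), condition on $W$ being regular, which changes probabilities by $o(1)$. Given a model with output $\hat y_w(x)$, define

$$g_w(y\mid x)=\tfrac12\,\mathbf 1\{y=\hat y_w(x)\}+\tfrac12\,2^{-B}.$$

This model has size $P$ and update size $r$ at resolution zero. If $w$ mislabels a fraction $\phi$ of the first $k$ examples, then $J_k(w)\le k(1+B\phi)$.

Fix a small $\varepsilon'>0$ and take $\alpha=B^22^{-B}$, so that $\beta=B-2\log B$. For every sufficiently large fixed $B$, Lemmas 2 and 3 give $R\ge(1-\varepsilon')md$ for all large $m$. Apply Corollary 1 with $c=\rho/(1-2\varepsilon')$. With probability $1-o(1)$, some weight visited in a stage $k\ge(1-2\varepsilon')md/B$ has

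$$\phi\ \ge\ 2-\frac\rho{1-2\varepsilon'}-\frac{1+2\log B}B-o(1).$$

Choosing $\varepsilon'$ small and then $B_0$ large proves the bound. A student of width $M=\lfloor\rho m\rfloor$ has $P=Md+M\log3=(\rho+o(1))md$. If its updates change $o(md)$ weights, then $r=o(md)$, so the bound applies to it.

For (b), split the student into two halves of width $m$. One half has the teacher's output weights and fits the earlier examples. The other has zero output weights. When a task arrives, choose a sign matrix that fits all the data, which is possible because the teacher does. Write it into the silent half one weight at a time, leaving every prediction unchanged. Then exchange the output weights of the two halves in a single update. Every weight visited labels all earlier examples correctly, and the last one also fits the new task. ∎
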